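# A short proof of the corrected risk comparison for shrinkage covariance estimators with two-step monotone missing data

Claude

*Autonomous unpublished manuscript*

*Hyodo, Shutoh, Seo and Pavlenko compared two shrinkage estimators for two-step monotone normal data with a Ledoit–Wolf type estimator that uses only the complete observations. In their framework the dimension is proportional to the sample sizes, and four spectral moments of the covariance matrix converge. We give a short proof of their two limit formulae, with the constants corrected, without computing the exact risk of either missing-data estimator. For the regression-based estimator we assume, as they do, that the always observed block is small relative to the sample size, and the limiting gain turns out to be zero. The formulae hold for the losses in probability, and for the risks if the weights are truncated to $[0,1]$. For untruncated weights they hold for the risks under an explicit condition on the limiting ratios, without which a risk can be infinite.*

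**Key Words** Monotone missing data; Linear shrinkage; Quadratic risk; Low-rank perturbation.

**Mathematics Subject Classification** 62H12; 62F12.

## 1 Introduction

When the number of variables $p$ is comparable to the sample size, the sample covariance matrix is a poor estimator of $\Sigma$. Ledoit and Wolf (2004) improved it by shrinking towards a multiple of the identity. Fisher and Sun (2011) estimated the shrinkage weight with the trace estimators of Srivastava (2005), and Bodnar et al. (2014) studied the loss by random matrix theory.

For monotone missing data, likelihood methods go back to Anderson (1957) and Anderson and Olkin (1985). Distributional results are given by Kanda and Fujikoshi (1998) and Chang and Richards (2010). Hyodo et al. (2013), hereafter HSSP, joined these two lines of work. They shrink a regression-based estimator $\hat\Sigma_1$ and a blockwise estimator $\hat\Sigma_2$. Their main results, Propositions 3.1 and 3.2, give the limiting gain in risk over shrinking the complete-case covariance matrix $S$.

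Their proof, the only one we know, rests on an exact evaluation of $\mathrm E[\operatorname{tr}\hat\Sigma_1^2]$. This requires mixed moments, up to order four, of an estimated regression matrix together with Wishart matrices. The passage from known to estimated weights is then asserted without proof.

In this paper a rank bound replaces that calculation. Up to a vanishing multiple of $S$, the difference $\hat\Sigma_1-S$ consists of two nonnegative definite matrices of rank $o(p)$, and we show that both tend to zero in mean square. The estimator $\hat\Sigma_2$ differs from $S$ in a single block. Hence one law of large numbers for an ordinary sample covariance matrix settles all three estimators, including their estimated weights. Beyond standard normal sampling theory, we use only the moments of a normal quadratic form and the distribution of Hotelling's statistic.

The statements of HSSP need two amendments. Their printed constants have the wrong exponents, and their untruncated weights can have poles that make the risk infinite. Section 3.3 shows that both amendments are necessary. For the original estimators, we prove the corrected formulae for exactly those limiting ratios at which they hold along all sequences.

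Several ingredients are borrowed. The quadratic expansion of the loss and the truncation of the weight come from Ledoit and Wolf (2004). Lemma 2.1 is known in substance from that paper, Srivastava (2005) and Bodnar et al. (2014). The regression decomposition is that of Anderson (1957). Discarding low-rank terms is a familiar device for spectral distributions (Bai and Silverstein, 2010).

Section 2 introduces the model and two lemmas, and Section 3 states the results. Section 4 gives an example and Section 5 concludes. All proofs are in the Appendix.

## 2 The auxiliary estimators and their limiting behaviour

Let $N_1$ independent observations from $N_p(\boldsymbol\mu,\Sigma)$, $\Sigma>0$, be complete. Let $N_2$ further independent observations contain only the first $p_1$ coordinates, where $1\le p_1<p$. Put $N=N_1+N_2$, $n_i=N_i-1$ and $n=N-1$. Matrices are partitioned after coordinate $p_1$, and $\Sigma_{22\cdot1}=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}$.

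Let $S$ be the sample covariance matrix of the complete observations, with divisor $n_1$. Let $T$ be that of all $N$ observations on the first $p_1$ coordinates, with divisor $n$. The usual decomposition into within-group and between-group sums of squares gives

$$
n_1S=X'X,\qquad nT=X_1'X_1+Y'Y. \tag{2.1}
$$

Here $X=(X_1,X_2)$ has $n_1$ rows distributed as $N_p(0,\Sigma)$, $Y$ has $N_2$ rows distributed as $N_{p_1}(0,\Sigma_{11})$, and all rows are independent.

For symmetric matrices write $\langle A,B\rangle=\operatorname{tr}(AB)/p$ and $\|A\|^2=\langle A,A\rangle$. In these expressions a $p_1\times p_1$ block is padded with zeros to size $p\times p$. The loss of an estimator $\Delta$ is $\|\Delta-\Sigma\|^2$, and its risk is the expected loss. With $a_i=\operatorname{tr}\Sigma^i/p$, the conditions of HSSP, under their labels, are as follows.

**C1:** $a_1,\dots,a_4$ have finite positive limits.

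**C3:** $n_1,n_2,p_1,p\to\infty$ with $p_1/n_1\to c_0\in[0,\infty)$, and, for $i=1,2$, $p/n_i\to c_i\in(0,\infty)$ and $n_i/(n_1+n_2)\to c_{i+2}\in(0,1)$.

Their Proposition 3.2 assumes C1 and C3. Their Proposition 3.1 also assumes $c_0=0$, and so do we whenever $\hat\Sigma_1$ is involved.

For $p_1<n_1-1$, put

$$
\hat L=\begin{pmatrix}I\\ S_{21}S_{11}^{-1}\end{pmatrix},\qquad H=\hat LS_{11}\hat L',\qquad K=\hat LT\hat L',
$$

so that $S-H=\operatorname{diag}(0,S_{22\cdot1})$. The auxiliary estimators are

$$
\hat\Sigma_0=S,\qquad \hat\Sigma_1=K+b(S-H),\qquad \hat\Sigma_2=\begin{pmatrix}T&S_{12}\\ S_{21}&S_{22}\end{pmatrix},
$$

where

$$
b=\frac{n_1}{n_1-p_1}\left(1-\frac{p_1}{n}-\frac{N_2p_1}{n(n_1-p_1-1)}\right).
$$

This is the form of $\hat\Sigma_1$ used in (A.7)–(A.9) of HSSP. Note that $b\to1$ when $c_0=0$.

**Lemma 2.1.** *Let $G=m^{-1}\sum_{j=1}^m\mathbf x_j\mathbf x_j'$, where the $\mathbf x_j$ are independent $N_p(0,\Gamma)$ and $\Gamma$ may be singular. Let $A$ be nonrandom and symmetric. If $m\to\infty$ while $p/m$, $\|\Gamma\|$ and $\|A\|$ stay bounded, then, in mean square,*

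$$
\langle G-\Gamma,A\rangle\to0,\qquad \|G-\Gamma\|^2-\frac pm\langle\Gamma,I\rangle^2\to0 .
$$

**Proof.** This is given in Appendix A.2.

Define $a_1^{(11)}=\operatorname{tr}\Sigma_{11}/p$ and $a_1^{(22\cdot1)}=\operatorname{tr}\Sigma_{22\cdot1}/p$. The next lemma takes the place of the exact risk calculation.

**Lemma 2.2.** *Under C1 and C3 with $c_0=0$,*

$$
a_1-a_1^{(22\cdot1)}\to0,\qquad \mathrm E\|H\|^2\to0,\qquad \mathrm E\|\hat\Sigma_1-S\|^2\to0 .
$$

**Proof.** This is given in Appendix A.3.

## 3 The shrinkage estimators and their limiting risks

The weights of HSSP are built from

$$
\hat a_1=\langle S,I\rangle,\qquad \hat a_2=\kappa_0\Big(\|S\|^2-\frac p{n_1}\hat a_1^2\Big),\qquad \kappa_0=\frac{n_1^2}{(n_1-1)(n_1+2)},
$$

$$
\hat a_1^{(11)}=\langle S_{11},I\rangle,\qquad \hat a_1^{(22\cdot1)}=\frac{n_1}{n_1-p_1}\langle S-H,I\rangle .
$$

Set $\hat m_0=0$ and

$$
\hat m_1=\frac{N_2p}{nn_1}\Big\{\hat a_1^2-2\kappa_3\hat a_1\hat a_1^{(22\cdot1)}+(2\kappa_3-\kappa_2)\big(\hat a_1^{(22\cdot1)}\big)^2\Big\},\qquad
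\hat m_2=\frac{N_2p}{nn_1}\big(\hat a_1^{(11)}\big)^2 .
$$

Here $\kappa_2,\kappa_3$ may be any nonrandom sequences tending to 1. When $c_0=0$, this covers the constants $k_2,k_3$ defined in (2.2)–(2.3) of HSSP. For $k=0,1,2$, let

$$
\hat\alpha=\hat a_2-\hat a_1^2,\qquad \hat\beta_k=\frac p{n_1}\hat a_1^2-\hat m_k,\qquad \hat\delta_k=\hat\alpha+\hat\beta_k,\qquad \hat w_k=\frac{\hat\alpha}{\hat\delta_k},
$$

$$
\hat\Sigma_k^*=(1-\hat w_k)\hat a_1I+\hat w_k\hat\Sigma_k .
$$

The complete-case estimator $\hat\Sigma_0^*$ is called $\hat\Sigma_f^*$ in HSSP. We write $\tilde\Sigma_k^*$ for the estimator obtained by replacing $\hat w_k$ with the nearest point of $[0,1]$.

The population counterparts are $\alpha=a_2-a_1^2$ and

$$
\beta_k=c_1(a_1^2-c_4\tau_k^2),\qquad \delta_k=\alpha+\beta_k,\qquad (\tau_0,\tau_1,\tau_2)=\big(0,\ a_1-a_1^{(22\cdot1)},\ a_1^{(11)}\big).
$$

Under the stated conditions, these $\beta_k,\delta_k$ differ from those of HSSP by $o(1)$. Since $\alpha\ge0$, $0\le\tau_k\le a_1$ and $c_4<1$, each $\delta_k$ is bounded away from zero.

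For the risks of the untruncated estimators we need one more condition.

**C4:** $(c_1-1)(1-c_4\gamma)>c_4\gamma^2$, where $\gamma=\min(c_0,1)$.

It holds whenever $\lim p/N=c_1c_3$ exceeds 1. When $c_0=0$ it reduces to $c_1>1$.

**Theorem 3.1.** *Assume C1 and C3. Let $k\in\{0,1,2\}$, with $c_0=0$ if $k=1$. Then*

$$
\|\Delta_k-\Sigma\|^2-\frac{\alpha\beta_k}{\delta_k}\to0
$$

- *(i) in probability, for $\Delta_k=\hat\Sigma_k^*$;*
- *(ii) in $L^1$, for $\Delta_k=\tilde\Sigma_k^*$;*
- *(iii) in $L^1$, for $\Delta_k=\hat\Sigma_k^*$, if C4 also holds.*

**Proof.** Appendix A.4 proves this theorem and the next two propositions.

### 3.1 The estimator built on $\hat\Sigma_1$

**Proposition 3.1.** *Assume C1 and C3 with $c_0=0$. Then*

$$
\mathrm E\|\tilde\Sigma_0^*-\Sigma\|^2-\mathrm E\|\tilde\Sigma_1^*-\Sigma\|^2=\frac{c_1c_4\alpha^2}{\delta_0\delta_1}\big(a_1-a_1^{(22\cdot1)}\big)^2+o(1),
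$$

*and the right-hand side tends to zero. Under C4 the same holds for $\hat\Sigma_0^*$ and $\hat\Sigma_1^*$.*

Thus, when $c_0=0$, the regression-based estimator has the same limiting risk as the complete-case estimator.

### 3.2 The estimator built on $\hat\Sigma_2$

**Proposition 3.2.** *Assume C1 and C3. Then*

$$
\mathrm E\|\tilde\Sigma_0^*-\Sigma\|^2-\mathrm E\|\tilde\Sigma_2^*-\Sigma\|^2=\frac{c_1c_4\alpha^2}{\delta_0\delta_2}\big(a_1^{(11)}\big)^2+o(1).
$$

*Under C4 the same holds for $\hat\Sigma_0^*$ and $\hat\Sigma_2^*$.*

The gain stays positive in the limit whenever $\alpha$ and $a_1^{(11)}$ are bounded away from zero.

### 3.3 The two amendments

HSSP print $\alpha$ in place of $\alpha^2$ in both propositions, and $a_1^2-a_1^{(22\cdot1)}$ in place of $a_1-a_1^{(22\cdot1)}$ in the first. Replacing $\Sigma$ by $s\Sigma$ multiplies every risk by $s^2$, and neither printed expression scales in this way. Our constants are the values of $\alpha\beta_0/\delta_0-\alpha\beta_k/\delta_k$, the quantity that appears in their (A.16).

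HSSP impose neither truncation nor C4. The following result shows that C4 is the exact condition under which truncation can be omitted.

**Proposition 3.3.** *Assume C3.*

- *(i) Under C4, the weights $\hat w_0$ and $\hat w_2$, and $\hat w_1$ if $c_0=0$, are almost surely bounded by a constant for all large $p$.*
- *(ii) If the inequality in C4 is strictly reversed, then for all large $p$ and every $\Sigma>0$, at least one of $\hat\Sigma_0^*$ and $\hat\Sigma_2^*$ has infinite risk. When $c_0=0$, $\hat\Sigma_0^*$ does. If the two sides of C4 are equal, the same is true along some sequence of dimensions and sample sizes with the given limits.*

**Proof.** This is given in Appendix A.5.

## 4 A numerical example

Take $\Sigma=(3^{-|i-j|/2})$, $N_1=N_2$, $p/n_1\to4$ and $p_1/p\to q$. Then $a_1=1$, $\alpha\to1$, $\tau_2\to q$, and C4 holds. By Lemma 2.1 and Theorem 3.1, the ratio of the risk of $\hat\Sigma_0^*$ to that of $S$ tends to $1/5$. For $\hat\Sigma_2^*$ the ratio tends to $(2-q^2)/(10-4q^2)$, which takes the following values.

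| $q$ | 0 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|
| Limiting risk ratio | 0.2000 | 0.1944 | 0.1878 | 0.1760 |

## 5 Conclusion

The corrected comparisons of HSSP follow from a law of large numbers and a rank bound. Neither the exact risks nor the unbiasedness of $\hat\Sigma_1$ is needed. With truncated weights the comparisons hold under the original hypotheses, and with the original weights C4 is the exact additional requirement. We have not treated $\hat\Sigma_1^*$ for $0<c_0<1$, a case that also lies outside Proposition 3.1 of HSSP.

## Appendix

### A.1 Preliminary results

We write $A\le B$ when $B-A$ is nonnegative definite. If $0\le A\le B$, each ordered eigenvalue of $A$ is at most the corresponding one of $B$. In particular, $\|A\|\le\|B\|$.

We also use the distribution underlying Hotelling's statistic (Muirhead, 1982, Theorem 3.2.12). If $W\sim W_d(I,m)$, $m\ge d$, and $\mathbf y\sim N_d(0,I)$ are independent, then $\mathbf y'W^{-1}\mathbf y$ is distributed as a ratio $\chi^2_d/\chi^2_{m-d+1}$ of independent chi-squared variables.

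**Lemma A.1.** *Let $\mathbf x\sim N_d(0,\Gamma)$, and let $Z$ have $m$ independent rows with this distribution. For nonrandom symmetric $A$ and $Q$,*

- *(i) $\operatorname{Var}(\mathbf x'A\mathbf x)=2\operatorname{tr}(A\Gamma)^2$ and $\mathrm E(\mathbf x'\mathbf x)^4\le105(\operatorname{tr}\Gamma)^4$;*
- *(ii) $\mathrm E\operatorname{tr}(\mathbf x\mathbf x'-\Gamma)^2=(\operatorname{tr}\Gamma)^2+\operatorname{tr}\Gamma^2$;*
- *(iii) $\mathrm E\operatorname{tr}(Z'QZ)^2\le(m+d+1)\operatorname{tr}Q^2\operatorname{tr}\Gamma^2$.*

**Proof.** The form $\mathbf x'A\mathbf x$ is a sum of independent $\chi_1^2$ variables weighted by the eigenvalues of $\Gamma^{1/2}A\Gamma^{1/2}$. This gives the variance, and Minkowski's inequality gives the bound in (i). The left side of (ii) is $\mathrm E(\mathbf x'\mathbf x)^2-\operatorname{tr}\Gamma^2$, so (ii) follows from (i).

In (iii), orthogonal invariance lets us take $Q$ diagonal. By independence and (ii), the left side equals

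$$
(\operatorname{tr}Q)^2\operatorname{tr}\Gamma^2+\operatorname{tr}Q^2\{(\operatorname{tr}\Gamma)^2+\operatorname{tr}\Gamma^2\}.
$$

Now use $(\operatorname{tr}Q)^2\le m\operatorname{tr}Q^2$ and $(\operatorname{tr}\Gamma)^2\le d\operatorname{tr}\Gamma^2$. $\square$

### A.2 Proof of Lemma 2.1

The matrices $D_j=\mathbf x_j\mathbf x_j'-\Gamma$ are independent and centred, and $p\|D_j\|^2\le(\mathbf x_j'\mathbf x_j)^2+(\operatorname{tr}\Gamma)^2$. Since $\operatorname{tr}\Gamma=O(p)$, Lemma A.1 gives

$$
\mathrm E\langle D_1,A\rangle^2\le2\|\Gamma\|^2\|A\|^2,\qquad \mathrm E\|D_1\|^2=p\langle\Gamma,I\rangle^2+\|\Gamma\|^2,\qquad \mathrm E\|D_1\|^4=O(p^2). \tag{A.1}
$$

The first bound yields $\mathrm E\langle G-\Gamma,A\rangle^2=O(1/m)$. Next,

$$
\|G-\Gamma\|^2=\frac1{m^2}\sum_j\|D_j\|^2+\frac2{m^2}\sum_{i<j}\langle D_i,D_j\rangle .
$$

The first term has mean $(p/m)\langle\Gamma,I\rangle^2+O(1/m)$ and variance $O(p^2/m^3)\to0$. The summands of the second term are centred and uncorrelated. Each has variance $O(p)$, by (A.1) applied conditionally with $A=D_j$. The second term therefore has mean square $O(p/m^2)\to0$. $\square$

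### A.3 Proof of Lemma 2.2

Let $L=(I,\ \Sigma_{11}^{-1}\Sigma_{12})'$ and $\Gamma=L\Sigma_{11}L'$, so that $\Sigma-\Gamma=\operatorname{diag}(0,\Sigma_{22\cdot1})$. Then $0\le\Gamma\le\Sigma$, and $\Gamma$ has rank $p_1=o(p)$. If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\Sigma$, the Cauchy–Schwarz inequality gives

$$
\big(a_1-a_1^{(22\cdot1)}\big)^2=\langle\Gamma,I\rangle^2\le\|\Gamma\|^2\le\frac1p\sum_{i\le p_1}\lambda_i^2\le\Big(\frac{p_1a_4}{p}\Big)^{1/2}\to0. \tag{A.2}
$$

By (2.1), $0\le H\le(n/n_1)K$. Moreover,

$$
\hat\Sigma_1-S=K-bH+(b-1)S,
$$

where $b\to1$ and, by Lemma 2.1, $\mathrm E\|S\|^2=O(1)$. It therefore suffices to prove $\mathrm E\|K\|^2\to0$.

Write $X=X_1L'+Z$. The residual matrix $Z$ has independent $N_p(0,\Sigma-\Gamma)$ rows and is independent of $(X_1,Y)$. With $W=X_1'X_1$, we have $\hat L=X'X_1W^{-1}=L+Z'X_1W^{-1}$. Hence

$$
0\le K\le2LTL'+2Z'QZ,\qquad Q=X_1W^{-1}TW^{-1}X_1'.
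$$

Since $nLTL'\sim W_p(\Gamma,n)$ and $Q$ is independent of $Z$, Lemma A.1(iii) gives

$$
\mathrm E\|LTL'\|^2\le\frac{n+p+1}{n}\|\Gamma\|^2,\qquad \mathrm E\|Z'QZ\|^2\le(n_1+p+1)\,a_2\,\mathrm E\operatorname{tr}Q^2 . \tag{A.3}
$$

The first bound tends to zero by (A.2).

For the second, $\operatorname{tr}Q^2=\operatorname{tr}(TW^{-1})^2$ is invariant under nonsingular linear transformations of the first $p_1$ variables. To bound it we may thus assume $\Sigma_{11}=I$. For a row $\mathbf y'$ of $Y$, Lemma A.1(i) and Hotelling's distribution give

$$
2\,\mathrm E\operatorname{tr}W^{-2}=\mathrm E\operatorname{Var}(\mathbf y'W^{-1}\mathbf y\mid W)\le\operatorname{Var}\frac{\chi^2_{p_1}}{\chi^2_{n_1-p_1+1}}=\frac{2p_1(n_1-1)}{(n_1-p_1-1)^2(n_1-p_1-3)},
$$

which is $O(p_1/n^2)$. Applying Lemma A.1(iii) conditionally on $W$, we obtain

$$
n^2\,\mathrm E\operatorname{tr}Q^2=\mathrm E\operatorname{tr}\big(I+W^{-1/2}Y'YW^{-1/2}\big)^2\le2p_1+2(N_2+p_1+1)N_2\,\mathrm E\operatorname{tr}W^{-2}=O(p_1).
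$$

So the second bound in (A.3) is $O(p_1/n)\to0$. $\square$

### A.4 Proof of Theorem 3.1 and Propositions 3.1 and 3.2

Put $U_k=\hat\Sigma_k-\Sigma$ and $C=\Sigma-a_1I$, so that $\|C\|^2=\alpha$ and $\langle C,I\rangle=0$. We first show that

$$
\langle U_k,C\rangle\to0,\qquad \|U_k\|^2-\beta_k\to0\qquad\text{in }L^1. \tag{A.4}
$$

For $k=0$ this is Lemma 2.1. The case $k=1$ follows from the case $k=0$ by Lemma 2.2 and the Cauchy–Schwarz inequality. For $k=2$, exchanging one block gives

$$
U_2=U_0-(S_{11}-\Sigma_{11})+(T-\Sigma_{11}),\qquad \|U_2\|^2=\|U_0\|^2-\|S_{11}-\Sigma_{11}\|^2+\|T-\Sigma_{11}\|^2 .
$$

Apply Lemma 2.1 to each term and use $p/n_1-p/n=N_2p/(nn_1)\to c_1c_4$. This proves (A.4).

Next consider the weights. By Lemma 2.1, $e=\hat a_1-a_1\to0$ in mean square, $\hat a_1^{(11)}=\tau_2+o_P(1)$, and

$$
\|S\|^2=a_2+2\langle U_0,\Sigma\rangle+\|U_0\|^2=a_2+c_1a_1^2+o_P(1).
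$$

Thus $\hat\alpha=\alpha+o_P(1)$. When $c_0=0$, Lemma 2.2 gives $\tau_1\to0$ and $\hat a_1^{(22\cdot1)}=a_1+o_P(1)$, so $\hat m_1=o_P(1)$. In every case $\hat\beta_k=\beta_k+o_P(1)$, and therefore $\hat w_k=\alpha/\delta_k+o_P(1)$. The truncated weight has the same property, because $\alpha/\delta_k\in[0,1]$.

For any weight $v$, random or not, the error of $(1-v)\hat a_1I+v\hat\Sigma_k$ is $vU_k-(1-v)C+(1-v)eI$. Its squared norm equals

$$
v^2\beta_k+(1-v)^2\alpha+R(v)=\frac{\alpha\beta_k}{\delta_k}+\delta_k\Big(v-\frac{\alpha}{\delta_k}\Big)^2+R(v), \tag{A.5}
$$

where

$$
R(v)=v^2(\|U_k\|^2-\beta_k)+2v(1-v)\langle U_k,eI-C\rangle+(1-v)^2e^2 .
$$

By (A.4) and the Cauchy–Schwarz inequality, each of $\|U_k\|^2-\beta_k$, $\langle U_k,eI-C\rangle$ and $e^2$ tends to zero in $L^1$.

If $v=\alpha/\delta_k+o_P(1)$, the last two terms of (A.5) thus tend to zero in probability, which proves (i). If $v$ is also bounded by a constant, they tend to zero in $L^1$. This proves (ii) and, by Proposition 3.3(i), also (iii).

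Finally, $\alpha\beta_k/\delta_k=\alpha-\alpha^2/\delta_k$ and $\delta_0-\delta_k=c_1c_4\tau_k^2$. Hence

$$
\frac{\alpha\beta_0}{\delta_0}-\frac{\alpha\beta_k}{\delta_k}=\frac{c_1c_4\alpha^2\tau_k^2}{\delta_0\delta_k}.
$$

Together with $\tau_1\to0$, this gives Propositions 3.1 and 3.2. $\square$

### A.5 Proof of Proposition 3.3

This subsection concerns only the untruncated weights and uses none of the preceding results.

Put $t_0=0$, $t_1=\langle H,I\rangle$ and $t_2=\langle S_{11},I\rangle$. Since $0\le t_k\le\hat a_1\le\|S\|$, the definitions give, uniformly in the data,

$$
\hat\alpha=O(\|S\|^2),\qquad \hat\delta_k=\{1+o(1)\}\|S\|^2-\hat a_1^2-c_1c_4t_k^2 . \tag{A.6}
$$

Let $r=\min(p_1,n_1)$, and consider the quadratic form

$$
F(\ell)=\frac1p\Big(\sum_{i\le n_1}\ell_i\Big)^2+\frac{c_1c_4}p\Big(\sum_{i\le r}\ell_i\Big)^2,\qquad \ell\in\mathbb R^{n_1}.
$$

It is a sum of two squared linear forms, so its maximum on the unit sphere is the largest eigenvalue of their Gram matrix. That matrix tends to

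$$
M=\begin{pmatrix}1/c_1&\gamma\sqrt{c_4/c_1}\\ \gamma\sqrt{c_4/c_1}&c_4\gamma\end{pmatrix}.
$$

Let $\rho$ be the largest eigenvalue of $M$. We have $1-c_4\gamma>0$ and

$$
c_1\det(I-M)=(c_1-1)(1-c_4\gamma)-c_4\gamma^2 .
$$

Hence $\rho<1$ under C4, and $\rho>1$ if C4 is strictly reversed.

(i) C4 implies $p>n_1$ eventually. Let $\ell_1\ge\dots\ge\ell_{n_1}$ be the nonzero eigenvalues of $S$. Then $pt_k\le\ell_1+\dots+\ell_r$. For $k=2$ this follows from eigenvalue interlacing, and for $k=1$ from $0\le H\le S$ and $\operatorname{rank}H=p_1$. Therefore

$$
\hat a_1^2+c_1c_4t_k^2\le F(\ell)/p\le\{\rho+o(1)\}\|S\|^2 ,
$$

and (A.6) bounds $\hat w_k$.

(ii) Suppose that C4 is strictly reversed and $p$ is large. We first find $k\in\{0,2\}$ and a value of $S$ at which $\hat\delta_k<0$.

- If $p<n_1$, which is always the case when $c_0=0$, take $k=0$ and $S=I$. Then $\hat\delta_0=(\kappa_0-1)(1-p/n_1)<0$.
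- If $p\ge n_1$, take $k=2$ and $S=\operatorname{diag}(\ell,0)$, where $\ell$ maximizes $F$ on the unit sphere. We can choose $\ell\ge0$, since $F$ has nonnegative coefficients. Then $\hat\delta_2=\{1-\rho+o(1)\}\|S\|^2<0$.

In both cases (A.6) gives $\hat\delta_k>0$ at $S=\operatorname{diag}(0,\dots,0,1)$.

Each of these values of $S$ equals $X'X/n_1$ for some $X$ with nonnegative entries. By continuity, the polynomial $\hat\delta_k(X)$ changes sign along a segment of matrices with strictly positive entries, and along all small translates of that segment.

The $(1,p)$ entry of $\hat\Sigma_k^*$ is $\hat\alpha s_{1p}/\hat\delta_k$, where $s_{1p}$ is the corresponding entry of $S$. At a zero of $\hat\delta_k$ on any of these segments, $s_{1p}>0$ and $\hat\alpha=-\hat\beta_k\le-(p/n)\hat a_1^2<0$. The entry thus has a pole on every such segment and is not square integrable along it. Since $X$ has a continuous positive density, Tonelli's theorem shows that the risk is infinite.

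If equality holds in C4, approximate the given limits by limits with the same $c_4$ and $\gamma$ but smaller $c_1$. The preceding argument applies to each of these, and a diagonal sequence has the required property. $\square$
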